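# Transductive SVM and Maximum Margin Clustering Converge to Weighted Minimal Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify the partition computed by maximum margin clustering and by the transductive support vector machine (SVM) with the Gaussian kernel, when the sample size $n$ grows and the bandwidth $\sigma$ tends to 0. Once the value of the one-class SVM is subtracted, the rescaled SVM objective, seen as a function of the labels, Γ-converges to a weighted area of the boundary between the classes. For a fixed regularization parameter $\lambda$, the weight is quadratic in the density $\rho$ up to the level $2\lambda$, and concave beyond it. For $\lambda\to0$ it is proportional to $\rho^{2/3}$. Optimal labelings therefore converge to weighted minimal surfaces, which gives the low density separation principle a proof and an exact form. With fixed $\lambda$ and $m=o(n)$ observed labels, the transductive SVM is Bayes-consistent for all regression functions if and only if $m/(n\sigma)\to\infty$. At the threshold it minimizes a perimeter-penalized risk.

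**Keywords:** transductive SVM, maximum margin clustering, one-class SVM, low density separation, Γ-convergence.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathbb R^d$ with density $\rho$. To each labeling $y\in\{-1,1\}^n$ we attach the optimal value of the SVM trained on it,

$$V(y)=\min_{f\in\mathcal H_\sigma}\Big\{\frac1n\sum_{i=1}^n(1-y_if(X_i))_++\lambda\|f\|^2_{\mathcal H_\sigma}\Big\},\tag{1}$$

where $\mathcal H_\sigma$ is the reproducing kernel Hilbert space (RKHS) of

$$k_\sigma(x-x')=(2\pi\sigma^2)^{-d/2}\exp\big(-|x-x'|^2/2\sigma^2\big).$$

Maximum margin clustering (Xu et al., 2004) minimizes $V$ under a constraint on the class proportions. The transductive SVM (Vapnik, 1998; Bennett and Demiriz, 1998; Joachims, 1999) does the same with some labels fixed at observed values. Both are motivated by *low density separation* (Chapelle and Zien, 2005): a large margin on unlabeled points should push the boundary into regions where data are scarce. This paper determines which boundary they find.

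Earlier work on these methods gives generalization bounds (Wang et al., 2007) or treats hyperplanes (Ben-David et al., 2009). Much more is known about graph cuts. The cut of a fixed surface converges to a weighted area (Narayanan et al., 2006). Optimal cuts converge to minimizers of the $\rho^2$-weighted perimeter, for bandwidths down to the connectivity scale (García Trillos and Slepčev, 2016; García Trillos et al., 2016; Müller and Penrose, 2020). The function $V$, however, is in general not a sum of pairwise interactions, because the weight of each point depends on all the labels. We know of no result identifying its limit.

Our starting point is the work of Vert and Vert (2006). They showed that, when $\lambda$ is fixed and $\sigma\to0$, the one-class SVM of Schölkopf et al. (2001) converges in $L_2$ to the truncated density $\rho_\lambda=\min(1,\rho/2\lambda)$. The one-class SVM is (1) with all labels equal. At the precision of their analysis, all partitions with a smooth boundary have the same value of $V$, so the choice between them is made at the next order.

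The main contribution of this paper is to compute that next order (Theorem 3), both for fixed and for vanishing $\lambda$. It is a surface energy, and it yields the limits of maximum margin clustering (Theorem 4) and of the transductive SVM (Theorem 5). The difficulty is that this energy can be far smaller than the sampling error of $V$. We overcome it with an exact identity that writes the excess over the one-class SVM as the mass of a nonnegative measure. We also prove that the one-class SVM converges locally uniformly (Theorem 8).

Several ideas are borrowed. Surface energies arise in this way in the theory of phase transitions (Modica, 1987), including models with moving wells (Bouchitté, 1990) and higher derivatives (Fonseca and Mantegazza, 2000). The slicing argument of Section 5 is standard in that theory. Splitting off a ground state follows an idea of Lassoued and Mironescu (1999).

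Section 2 states the results. Sections 3 and 4 collect properties of the Gaussian kernel, the one-class SVM and the limiting weight. Section 5 reduces the main theorem to two lemmas, which are proved for fixed $\lambda$ in Section 6 and for vanishing $\lambda$ in Section 7. Section 8 derives the consequences for the two algorithms.

## 2. Notations and Main Results

Let $d\ge2$. We assume that $\rho$ vanishes outside a bounded open set $\mathcal X$ with Lipschitz boundary, and that $\sqrt\rho$ is Lipschitz on $\mathcal X$. This covers Lipschitz densities bounded below on $\mathcal X$, and compactly supported $C^2$ densities. Let $\Omega=\{x\in\mathcal X:\rho(x)>0\}$.

We write $P$ for the law of $X_1$ and $P_n$ for the empirical measure. The minimizer in (1) is $f_y$, and $\mathbf 1$ is the all-positive labeling. For a set $A$, let $s_A=1_A-1_{A^c}$. We set $\operatorname{sign}0=1$, and write $dS$ for $(d-1)$-dimensional Hausdorff measure.

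We consider two regimes, each with a length $\ell$ that turns out to be the width of the transition between the classes:

- **(F)** $\lambda>0$ is fixed, and $\ell=\sigma$.
- **(V)** $\lambda=\lambda_n\to0$, and $\ell=\sigma\lambda^{1/3}$.

In both we assume

$$\sigma\to0,\qquad n\ell^d/\log n\to\infty.\tag{2}$$

**Definition 1 (Surface tension)** *For $\lambda>0$ and $r\ge0$, let $w=w(r)=\min(1,r/2\lambda)$ and*

$$W_r(t)=r(1-|t|)_++\lambda t^2-2\lambda w+\lambda w^2,\qquad 
\mathcal E_r(g)=\int_{\mathbb R}\Big[W_r(g)+\lambda\sum_{j\ge1}\frac{(g^{(j)})^2}{2^jj!}\Big].$$

*Let $\tau_\lambda(r)$ be the infimum of $\mathcal E_r(g)$ over smooth functions $g$ that are nonpositive near $-\infty$ and nonnegative near $+\infty$. Let*

$$\tau_0(r)=\inf_{b>0}\Big\{\frac rb+\sqrt{2\pi}\,b^2\Big\}=3\Big(\frac\pi8\Big)^{1/6}r^{2/3}.$$

*We write $\tau=\tau_\lambda$ in regime (F) and $\tau=\tau_0$ in regime (V).*

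**Lemma 2** *For $\lambda>0$, the function $\tau_\lambda$ is continuous and nondecreasing. It equals $r^2/(\sqrt{2\pi}\lambda)$ for $r\le2\lambda$, and is concave on $[2\lambda,\infty)$.*

The two regimes match: $\lambda^{-1/3}\tau_\lambda\to\tau_0$ as $\lambda\to0$ (Remark 14).

If $A$ has locally finite perimeter in $\Omega$, with reduced boundary $\partial^*A$, define

$$\operatorname{Per}(A)=\int_{\partial^*A\cap\Omega}\tau(\rho)\,dS.$$

Otherwise set $\operatorname{Per}(A)=\infty$. We say that labelings $y^n$ *converge to* $A$ if $\frac1n\sum_iy_i^nh(X_i)\to\int hs_A\,dP$ for every bounded continuous $h$. Finally, let

$$E_n(y)=\frac{V(y)-V(\mathbf 1)}{\ell}.$$

**Theorem 3 (Main Result)** *In either regime $E_n\ge0$, and the following statements hold almost surely, also along subsequences.*

1. *If $E_n(y^n)$ is bounded, a subsequence of $y^n$ converges to a set $A$. Along it, $\operatorname{sign}f_{y^n}\to s_A$ in $L_1(P)$, and in regime (F) $f_{y^n}\to s_A\rho_\lambda$ in $L_2(P)$.*
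2. *If $y^n$ converges to $A$, then $\liminf E_n(y^n)\ge\operatorname{Per}(A)$.*
3. *If $\operatorname{Per}(A)<\infty$, there are labelings $y^n$ converging to $A$ with $E_n(y^n)\to\operatorname{Per}(A)$.*

When $\sup\rho<2\lambda$, every point eventually lies inside the margin and $V(y)-V(\mathbf 1)$ is exactly a graph cut. In that case Theorem 3 is a form of the known limit of graph cuts. The new content concerns the case where the margin is reached.

Fix a closed interval $I\subset[-1,1]$ with nonempty interior. A labeling is *admissible* if $\frac1n\sum_iy_i\in I$, and a set is admissible if $2P(A)-1\in I$.

**Theorem 4 (Maximum margin clustering)** *In either regime, let $\hat y^n$ minimize $V$ over admissible labelings. Almost surely, $E_n(\hat y^n)$ converges to the minimum of $\operatorname{Per}$ over admissible sets. Every subsequence of $\hat y^n$ has a further subsequence that converges to a minimizer, as in the first statement of Theorem 3.*

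The algorithm thus seeks low density boundaries, but its criterion is not $\int_{\partial A}\rho\,dS$. In regime (V), for example, a surface of area 1 at density 1 costs less than a surface of area $5/2$ at density $1/3$, although the second has the smaller integral of $\rho$.

Now let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$, with regression function $\eta(x)=\Pr(Y=1\mid X=x)$. Suppose that $Y_1,\dots,Y_m$ are observed. Let $R(f)$ be the classification error of $f$, let $R^*$ be the Bayes risk, and let

$$R_\lambda(A)=\mathbb E\big[\rho_\lambda(X)\,1\{Y\ne s_A(X)\}\big].$$

**Theorem 5 (Transductive SVM)** *In regime (F), suppose that $m/n\to0$ and $m/(n\sigma)\to\kappa\in[0,\infty]$. Let $\hat y^n$ minimize $V$ over admissible labelings with $y_i=Y_i$ for $i\le m$. Almost surely:*

1. *If $\kappa<\infty$, the conclusions of Theorem 4 hold with $\operatorname{Per}$ replaced by $\operatorname{Per}+2\kappa R_\lambda$.*
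2. *If $\kappa=\infty$ and $\{\eta\ge1/2\}$ is admissible, then $R(f_{\hat y^n})\to R^*$.*

*For $I=[-1,1]$, the transductive SVM is Bayes-consistent for every $\eta$ if and only if $\kappa=\infty$.*

In particular, $m=O(n^{1-1/d})$ labels leave no trace in the limiting functional, for any bandwidth satisfying (2). A threshold of the same kind is known for Laplacian learning (Calder et al., 2023).

These results concern global minimizers of the offset-free problem (1). They give no rates of convergence.

## 3. Some Properties of the Gaussian Kernel and the One-Class SVM

We write $k$ for the Gaussian kernel of bandwidth 1, in dimension $d$ or 1. Constants $c,C>0$ do not depend on $n$.

### 3.1 Local Form of the RKHS Norm

The squared norm of $\mathcal H_\sigma$ is $(2\pi)^{-d}\int|\hat f(\omega)|^2e^{\sigma^2|\omega|^2/2}d\omega$. Expanding the exponential gives

$$\|f\|_{\mathcal H_\sigma}^2=\int e(f),\qquad e(f)=\sum_{j\ge0}\frac{\sigma^{2j}}{2^jj!}|\nabla^jf|^2.$$

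Here $|\nabla^jf|\ge|\partial_\xi^jf|$ for every unit vector $\xi$. We write $e(f,g)$ for the associated bilinear form, and $e_1$ for $e$ in dimension 1 with $\sigma=1$.

**Lemma 6** *For finite signed measures $\nu,\nu'$,*

$$e(k_\sigma*\nu,k_\sigma*\nu')(z)=\iint k_\sigma(x-x')\,k_{\sqrt3\sigma/2}\Big(z-\frac{x+x'}2\Big)\,d\nu(x)\,d\nu'(x').\tag{3}$$

**Proof** As a function of $(u,u')$, the series $\sum_j\frac{\sigma^{2j}}{2^jj!}\nabla^jk_\sigma(u)\cdot\nabla^jk_\sigma(u')$ has Fourier transform $\exp(-\sigma^2(|\omega|^2+|\omega'|^2+\omega\cdot\omega')/2)$. It is therefore the density of two Gaussian vectors with variance $\sigma^2$ and correlation $1/2$; this is Mehler's formula. Their difference and half-sum are independent, with variances $\sigma^2$ and $3\sigma^2/4$. ■

Call a sequence of measures *moderate* if $|\nu|(B(x,\sigma))\le C\sigma^d$ for all $x$. Then $e(k_\sigma*\nu)$ and each $\sigma^j\nabla^j(k_\sigma*\nu)$ are bounded. The same computation with correlation $3/4$ shows that the $j$-th term of $e(k_\sigma*\nu)$ is uniformly $O((2/3)^j)$.

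### 3.2 A Liouville Property

The next lemma rests on an approximate positivity of Gaussian convolution in the presence of a Gaussian weight. Firdaus et al. (2026) prove a related one-dimensional commutator estimate.

**Lemma 7** *If $v\in L_\infty(\mathbb R^d)$ and $v\cdot(k*v)\le0$ almost everywhere, then $v=0$.*

**Proof** For small $\varepsilon>0$, set

$$H_\varepsilon(z)=\int\exp\Big(-\frac{|z|^2}{4\cosh\varepsilon}+z\cdot x-\frac{1+e^\varepsilon}2|x|^2\Big)v(x)\,dx,\qquad
\Phi(s)=\int H_\varepsilon(e^{s/2}z)H_\varepsilon(e^{-s/2}z)\,dz.$$

With $a=\cosh s/\cosh\varepsilon$ and $p=e^{s/2}x+e^{-s/2}x'$, integration in $z$ gives

$$\Phi(s)=\Big(\frac{2\pi}a\Big)^{d/2}\iint\exp\Big(\frac{p\cdot p}{2a}-\frac{1+e^\varepsilon}2(|x|^2+|x'|^2)\Big)v(x)v(x')\,dx\,dx'.$$

For complex $s$ we have $|p\cdot p|\le2\cosh(\Re s)(|x|^2+|x'|^2)$ and $|\cosh s|\ge\cosh(\Re s)\cos(\Im s)$. On the strip $|\Im s|\le\sqrt\varepsilon/2$, the exponent therefore has real part at most $-\varepsilon(|x|^2+|x'|^2)/4$. All the integrals thus converge absolutely, and $\Phi$ is holomorphic and bounded by $C\varepsilon^{-d}$ on the strip.

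At $s=\varepsilon$ the exponent equals $-|x-x'|^2/2-|x'|^2\sinh\varepsilon$. The hypothesis then gives $\Phi(\varepsilon)\le0$.

For real $s$, $\Phi(s)=\langle H_\varepsilon,U_sH_\varepsilon\rangle_{L_2}$, where $U_s$ is the unitary group of dilations. By Bochner's theorem, $\Phi(s)=\int\cos(st)\,d\pi(t)$ for a finite measure $\pi\ge0$. Cauchy's estimate gives $\int t^{2d+2}d\pi\le C\varepsilon^{-2d-1}$, hence $\pi(|t|>1/\varepsilon)\le C\varepsilon$. It follows that

$$0\ge\Phi(\varepsilon)\ge\cos(1)\,\Phi(0)-C\varepsilon,$$

so $\|H_\varepsilon\|_{L_2}^2\le C\varepsilon$. As $\varepsilon\to0$, $H_\varepsilon(z)\to\int e^{-|x-z/2|^2}v(x)\,dx$. By Fatou's lemma this Gaussian convolution vanishes, and so does $v$. ■

### 3.3 The Sample at Small Scales

Choose $\ell'=o(\ell)$ such that $\sigma/\ell'$ is an integer and $n\ell'^d/\log n\to\infty$. We call *cells* the closed cubes of the grid of mesh $\sigma$, and *small cubes* those of the grid of mesh $\ell'$. Bernstein's inequality and the Borel–Cantelli lemma give, almost surely,

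$$\max_{q\text{ small cube}}|P_n(q)-P(q)|/|q|\to0.\tag{4}$$

From now on we fix a sample sequence satisfying (4), with no point on a face of the grids. In particular $P_n$ is moderate. If functions $h_n$ are uniformly bounded and oscillate by $o(1)$ on each small cube of a union $S_n$ of small cubes, then

$$\int_{S_n}h_n\,d(P_n-P)=o(|S_n|).\tag{5}$$

The *blow-up* at $z_n$ of a function $f$ is $f(z_n+\sigma\,\cdot)$, and that of a measure $\nu$ is $\sigma^{-d}\nu(z_n+\sigma\,\cdot)$. Blow-ups of moderate measures have vaguely convergent subsequences. Along them, the blow-ups of $k_\sigma*\nu$ converge locally uniformly with all their derivatives, and those of $e(k_\sigma*\nu)$ converge locally uniformly. If $z_n\to z\notin\partial\mathcal X$, the blow-ups of $P_n$ converge to $\rho(z)\,dx$.

### 3.4 Uniform Convergence of the One-Class SVM

The optimality conditions for (1) read

$$f_y=k_\sigma*\nu_y,\qquad\nu_y=\frac1{2\lambda n}\sum_ia_iy_i\delta_{X_i},\qquad a_i\in[0,1],\tag{6}$$

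with $a_i=1$ if $y_if_y(X_i)<1$ and $a_i=0$ if $y_if_y(X_i)>1$. In regime (F), the measures $\nu_y$ are moderate uniformly in $y$. The measures $\nu_{\mathbf 1}$ are moderate in both regimes, because they are nonnegative and $f_{\mathbf 1}\le1$ at each of their atoms.

**Theorem 8** *In regime (F), if $z_n\to z\notin\partial\mathcal X$, the blow-ups of $\nu_{\mathbf 1}$ converge to $\rho_\lambda(z)\,dx$. Hence $f_{\mathbf 1}\to\rho_\lambda$ and $e(f_{\mathbf 1})\to\rho_\lambda^2$ uniformly on compact sets disjoint from $\partial\mathcal X$.*

**Proof** Let $r=\rho(z)$. A subsequential limit has a density $u$ with $0\le u\le r/2\lambda$. By (6), $u=r/2\lambda$ on the open set $\{k*u<1\}$, and $u=0$ on $\{k*u>1\}$. If $r<2\lambda$, the first set is all of $\mathbb R^d$. If $r\ge2\lambda$, then $v=u-1$ satisfies $v\cdot(k*v)\le0$, and Lemma 7 gives $u=1$. ■

### 3.5 Splitting off the One-Class SVM

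Let

$$F(f)=\int(1-|f|)_+dP_n+\lambda\|f\|_{\mathcal H_\sigma}^2,\qquad\Delta(y,t)=(1-yt)_+-(1-|t|)_+.$$

Then $\Delta(y,t)=0$ if $yt\ge0$. If $yt<0$, then $\Delta(y,t)\ge2\min(|t|,1)$, with equality when $|t|\le1$. Moreover

$$V(y)\le F(f)+\frac1n\sum_i\Delta(y_i,f(X_i)),\quad\text{with equality for }f=f_y.\tag{7}$$

In what follows, $a$ denotes the weights (6) of the one-class SVM, so that $aP_n=2\lambda\nu_{\mathbf 1}$.

**Lemma 9** *For $f\in\mathcal H_\sigma$, let $\nu^\sharp=(\operatorname{sign}f)\,\nu_{\mathbf 1}$ and $f^\sharp=k_\sigma*\nu^\sharp$. The three terms of*

$$\mu=\big[(1-|f|)_+-a(1-|f|)\big]P_n+\lambda e(f-f^\sharp)\,dx+\lambda\big[e(f_{\mathbf 1})-e(f^\sharp)\big]dx\tag{8}$$

*are nonnegative measures, and $\mu(\mathbb R^d)=F(f)-V(\mathbf 1)$.*

**Proof** The first term is nonnegative because $0\le a\le1$, and the second by the definition of $e$. If $\nu^\pm$ are the positive and negative parts of $\nu^\sharp$, the third has density $4\lambda e(k_\sigma*\nu^+,k_\sigma*\nu^-)$, which is nonnegative by (3).

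The reproducing property gives $\int a|f|\,dP_n=2\lambda\langle f,f^\sharp\rangle_{\mathcal H_\sigma}$. Hence

$$\mu(\mathbb R^d)=F(f)-2\lambda\nu_{\mathbf 1}(\mathbb R^d)+\lambda\|f_{\mathbf 1}\|^2_{\mathcal H_\sigma}.$$

On the other hand, (6) gives

$$V(\mathbf 1)=\int a(1-f_{\mathbf 1})\,dP_n+\lambda\|f_{\mathbf 1}\|_{\mathcal H_\sigma}^2=2\lambda\nu_{\mathbf 1}(\mathbb R^d)-\lambda\|f_{\mathbf 1}\|_{\mathcal H_\sigma}^2.\tag{9}$$

■

For $f=f_y$, Lemma 9 and (7) give $0\le\mu(\mathbb R^d)\le\ell E_n(y)$.

## 4. Some Properties of the Surface Tension (Proof of Lemma 2)

Expanding the square shows that

$$W_r(t)=\lambda(|t|-w)^2+(r-2\lambda w)(1-|t|)_++2\lambda w(|t|-1)_+,\tag{10}$$

a sum of nonnegative terms.

**Proof of Lemma 2** Let $r\le2\lambda$, and let $g$ be a competitor of finite energy. Choose $s:\mathbb R\to\{\pm1\}$ with $sg=|g|$ and $s(t)=\operatorname{sign}t$ for large $|t|$. Away from $\omega=0$, the transforms $\hat g$ and $\hat s$ are functions. By (10), Plancherel's identity and pointwise minimization over $\hat g$,

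$$\frac{\mathcal E_r(g)}\lambda\ge\frac1{2\pi}\int\Big[|\hat g-w\hat s|^2+(e^{\omega^2/2}-1)|\hat g|^2\Big]\ge\frac{w^2}{2\pi}\int(1-e^{-\omega^2/2})|\hat s|^2.$$

The last expression equals $\frac{w^2}2\int k(h)\|s(\cdot+h)-s\|_{L_2}^2dh$. Since $\|s(\cdot+h)-s\|^2_{L_2}\ge4|h|$, it is at least $4w^2/\sqrt{2\pi}$. Equality holds throughout for $g=w\,k*\operatorname{sign}$, which proves the formula.

For $r\ge2\lambda$, we have $\mathcal E_r(g)=\mathcal E_{2\lambda}(g)+(r-2\lambda)\int(1-|g|)_+$. Hence $\tau_\lambda$ is nondecreasing and concave on $[2\lambda,\infty)$. Testing $g=k*\operatorname{sign}$ gives continuity at $2\lambda$. ■

Call *profile* a continuous function $p:\mathbb R\to\mathbb R$ that equals the sign function outside a compact set.

**Lemma 10** *We have $\tau_\lambda(r)=\inf_p\mathcal E_r(w(r)\,k*p)$, the infimum being over profiles. For each profile, $\mathcal E_r(w(r)\,k*p)$ is continuous in $r$.*

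**Proof** Continuity follows from (10) and dominated convergence. The map $q\mapsto k*q$ is continuous from $L_1$ to $L_1\cap\mathcal H_1$, and $G\mapsto\mathcal E_r(w\,k*\operatorname{sign}+G)$ is continuous on $L_1\cap\mathcal H_1$. It therefore suffices to approach $\tau_\lambda(r)$ with functions $p\in\operatorname{sign}+L_1$.

For $r\le2\lambda$, take $p=\operatorname{sign}$. For $r>2\lambda$ and a competitor $g$ of finite energy, (10) shows that $G=g-k*\operatorname{sign}\in L_1\cap\mathcal H_1$. Convolve $G$ with an approximate identity whose Fourier transform is smooth and compactly supported. The result has the form $k*q$ with $q\in L_1$, and tends to $G$ in both norms. ■

## 5. Proof of Theorem 3

The proof rests on two lemmas, which hold in both regimes and along any subsequence.

**Lemma 11** *Suppose that $E_n(y^n)$ is bounded. Let $f_n=f_{y^n}$ and $s_n=\operatorname{sign}f_n$, and let $\mu_n$ be the measure (8) for $f_n$. For every open set $U$ with compact closure in $\Omega$, there are functions $D_n\ge0$ on $U$ such that:*

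*(i) $\int_UD_n\le\mu_n(\mathbb R^d)/\ell+o(1)$.*

*(ii) For large $n$, $\int_SD_n\ge c$ on every segment $S\subset U$ of length $2\sigma$ centred at a zero of $f_n$.*

*(iii) Let $S$ be a segment with closure in $U$. If $s_n$ converges in $L_1(S)$ to a nonconstant function along a subsequence, then $\liminf\int_SD_n\ge\inf_S\tau(\rho)$ along it.*

*Moreover:*

*(iv) If $s_n\to s_A$ in $L_1(P)$, then $y^n$ converges to $A$, and in regime (F) $f_n\to s_A\rho_\lambda$ in $L_2(P)$.*

Call a set $A$ *regular* if it is bounded and open, with a smooth boundary that meets $\partial\mathcal X$ in a $dS$-null set.

**Lemma 12** *For regular $A$ and $\varepsilon>0$, there are functions $f_n\in\mathcal H_\sigma$ with*

$$\limsup\,(F(f_n)-V(\mathbf 1))/\ell\le\operatorname{Per}(A)+\varepsilon,$$

*and $\operatorname{sign}f_n=s_A$ on each compact subset of $\Omega\setminus\partial A$ for large $n$. In regime (F), they are uniformly bounded and converge to $s_A\rho_\lambda$ uniformly on these compact sets.*

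**Compactness.** If $s_n(x+h)\ne s_n(x)$, then $f_n$ vanishes somewhere between $x$ and $x+h$. By (ii), the integral of $D_n$ over this segment, extended by $\sigma$ at both ends, is at least $c$. Integrating over $x$ in a compact set $K\subset U$ gives, for small $h$,

$$\int_K|s_n(x+h)-s_n(x)|\,dx\le C(|h|+\sigma).$$

The Kolmogorov–Riesz theorem and a diagonal argument yield a subsequence with $s_n\to s_A$ locally in $L_1(\Omega)$, hence in $L_1(P)$. The same estimate shows that $A$ has locally finite perimeter in $\Omega$. Together with (iv), this proves the first statement.

**Lower bound.** We may assume that $E_n(y^n)$ is bounded. We prove the stronger inequality

$$\liminf\,(F(f_n)-V(\mathbf 1))/\ell\ge\operatorname{Per}(A).\tag{11}$$

Pass to a subsequence along which the lower limit is attained, $s_n\to s_A$, and $D_n\,dx$ converges vaguely on $U$ to a measure $\pi$.

Fix a unit vector $\xi$ and a ball $B$ with closure in $U$ and $\pi(\partial B)=0$. Along a further subsequence, $s_n\to s_A$ in $L_1$ on almost every chord of $B$ parallel to $\xi$. We use two standard facts on slicing (Ambrosio et al., 2000, Section 3.11). On almost every such chord, $s_A$ has finitely many jumps, located on $\partial^*A$. Summing a function over these jumps and integrating over the chords gives its integral over $\partial^*A\cap B$ against $|N\cdot\xi|\,dS$, where $N$ is the unit normal.

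Apply (iii) to short disjoint segments around the jumps, and then Fatou's lemma. This gives

$$\pi(B)\ge\int_{\partial^*A\cap B}\tau(\rho)\,|N\cdot\xi|\,dS.$$

Differentiating with respect to $dS$ on $\partial^*A$, and letting $\xi$ range over a countable dense set, we get $\pi(U)\ge\int_{\partial^*A\cap U}\tau(\rho)\,dS$. Now (i) gives (11) as $U\uparrow\Omega$.

**Upper bound.** For regular $A$, take $y_i=\operatorname{sign}f_n(X_i)$ with $f_n$ from Lemma 12. These labelings converge to $A$, and $V(y)\le F(f_n)$. By a diagonal argument, it remains to approximate any $A$ with $\operatorname{Per}(A)<\infty$ by regular sets $A_j$, in the sense that

$$P(A_j\triangle A)\to0,\qquad\limsup\operatorname{Per}(A_j)\le\operatorname{Per}(A).\tag{12}$$

Let $\Pi(t)$ be the perimeter of $\{\sqrt\rho>t\}$ in $\mathcal X$. It is integrable by the coarea formula, so $t\Pi(t)\to0$ along a sequence $t\to0$. The set $A\cap\{\sqrt\rho>t\}$ has finite perimeter in $\mathcal X$, and its weighted perimeter is at most $\operatorname{Per}(A)+\tau(t^2)\Pi(t)$. Since $\tau(t^2)=O(t)$, we may assume that $A$ has finite perimeter in $\mathcal X$.

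Such a set is the limit in $L_1(\mathcal X)$ of regular sets whose perimeters in $\mathcal X$ converge to its own (see Modica, 1987, Lemma 1). The perimeter measures then converge against bounded continuous functions on $\mathcal X$, in particular against $\tau(\rho)$. This proves (12) and the theorem. ■

## 6. The Case of Fixed Regularization (Proofs of Lemmas 11 and 12)

We first show that every departure of $|f_y|$ from $\rho_\lambda$ has a definite cost.

**Lemma 13** *Let $K\subset\Omega$ be compact and $\theta>0$. There is $c>0$ such that, for large $n$, all labelings $y$ and all $z\in K$, the measure (8) for $f_y$ satisfies*

$$\big||f_y(z)|-\rho_\lambda(z)\big|\ge\theta\quad\Longrightarrow\quad\mu(B(z,\sigma))\ge c\sigma^d.$$

**Proof** Otherwise there are labelings and points $z_n\to z$ satisfying the left side, with $\mu(B(z_n,\sigma))=o(\sigma^d)$. Along a subsequence, the blow-ups of $\nu^\pm$ converge to densities $u^\pm$, and $u^++u^-=\rho_\lambda(z)$ by Theorem 8.

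The blow-up of the third term of (8) tends to zero on the unit ball. The kernel in (3) is strictly positive, so $u^+=0$ or $u^-=0$. Thus the blow-ups of $f^\sharp$ tend to one of the constants $\pm\rho_\lambda(z)$. The second term of (8) forces the blow-ups of $f_y$, which are equicontinuous, to have the same limit on the unit ball. This is a contradiction. ■

### 6.1 Proof of Lemma 11

We drop the index $n$ and write $f=k_\sigma*\nu$ as in (6). Choose a smooth $\chi:\mathbb R^d\to[0,1]$ equal to 1 on $U$ and supported in the interior of a compact set $K\subset\Omega$. Let $Z$ be the set of zeros of $f$ in $K$, and let $t(x)=\operatorname{dist}(x,Z)/\sigma$. By Lemma 13, a $2\sigma$-separated subset of $Z$ has at most $C\sigma^{1-d}$ points. Hence

$$|\{t\le R\}|+|\nu|(\{t\le R\})\le CR^d\sigma\qquad(R\ge1).\tag{13}$$

Fix $R\ge1$ and let $\psi=\chi\min(1,(2R+1-t)_+)$. Below, $c$ and $C$ do not depend on $R$. Expanding (8) gives

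$$\begin{aligned}\int\psi\,d\mu={}&\int\psi(1-|f|)_+dP_n+\lambda\int\psi\,e(f)+\lambda\int\psi\,e(f_{\mathbf 1})-2\lambda\int\psi\,d\nu_{\mathbf 1}\\&+2\lambda\Big[\int\psi f\,d\nu^\sharp-\int\psi\,e(f,f^\sharp)\Big].\end{aligned}\tag{14}$$

The functions $\psi$ and $f$ are $C/\sigma$-Lipschitz, and the support of $\psi$ meets at most $CR^d\sigma^{1-d}$ cells. By (5) and Theorem 8, we may replace $P_n$, $e(f_{\mathbf 1})$ and $\nu_{\mathbf 1}$ by $\rho\,dx$, $\rho_\lambda^2$ and $\rho_\lambda\,dx$, with a uniform error $o(\sigma^d)$ per cell. The first line of (14) therefore equals

$$\int\psi\,\big[W_{\rho(x)}(f)+\lambda(e(f)-f^2)\big]dx+o(\sigma).$$

By (3), the bracket in the second line of (14) equals $\int\Theta\,d\nu$, where

$$\Theta(x)=\int k_\sigma(x-x')\Big[\psi(x')-(k_{\sqrt3\sigma/2}*\psi)\Big(\frac{x+x'}2\Big)\Big]d\nu^\sharp(x').$$

We bound $\Theta$ in three regions.

- If $t(x)\le R$, then $\psi=\chi$ on $B(x,R\sigma)$. Since $\chi$ is Lipschitz, $|\Theta(x)|\le C\sigma+Ce^{-cR^2}$.
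- Suppose $t(x)>R$ and $x$ is within $R\sigma$ of the support of $\psi$. Then $f$ has constant sign on $B(x,R\sigma)$. We may replace $\nu^\sharp$ by $\pm\nu_{\mathbf 1}$ at a cost $Ce^{-cR^2}$, and then by $\pm\rho_\lambda(x)\,dx'$ at a uniform cost $o(1)$, by Theorem 8. The resulting integral is exactly zero, because $k_{\sigma/2}*k_{\sqrt3\sigma/2}=k_\sigma$.
- If $x$ is at distance $R'\sigma\ge R\sigma$ from the support of $\psi$, then $|\Theta(x)|\le Ce^{-cR'^2}$.

Summing with (13) gives $|\int\Theta\,d\nu|\le CR^de^{-cR^2}\sigma+o(\sigma)$. Since $\mu\ge0$, we also have $\int\psi\,d\mu\le\mu(\mathbb R^d)$. If $R_n\to\infty$ slowly enough, (i) therefore holds for

$$D_n=\sigma^{-1}\,1\{t\le R_n\}\,\big[W_{\rho(x)}(f)+\lambda(e(f)-f^2)\big].$$

Statement (ii) follows from (10), because $|f|\le\rho_\lambda/2$ within $c\sigma$ of a zero.

For (iii), pass to a subsequence attaining the lower limit, which we may assume finite. By (ii), the zeros of $f$ on $S$ are covered by a bounded number of intervals of length $\sigma$. Along a further subsequence they form a fixed number of clusters, each of diameter $O(\sigma)$, separated by gaps much longer than $\sigma$. The limit of $s_n$ is nonconstant, so some cluster lies between two long gaps on which $f$ has opposite signs.

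Let $z_n\to z$ be a zero in that cluster, and let $\xi$ be the direction of $S$. A subsequence of $u\mapsto f(z_n+\sigma u\xi)$ converges locally with all derivatives. Up to reflection, the limit $g$ is a competitor in Definition 1. Since $R_n\to\infty$, Fatou's lemma gives

$$\liminf\int_SD_n\ge\mathcal E_{\rho(z)}(g)\ge\tau_\lambda(\rho(z)).$$

For (iv), fix a compact $K\subset\Omega$ and a small $\theta>0$. By Lemma 13, all but $O(\sigma^{1-d})$ of the cells meeting $K$ satisfy $||f|-\rho_\lambda|<\theta$ throughout. On each of these cells, $s_n$ is constant and $|f|$ is bounded below. By (7) and Lemma 9, $\frac1n\sum_i\Delta(y_i,f(X_i))=O(\sigma)$. Hence $y_i=s_n(X_i)$ for all but $o(n)$ of the points in these cells. Both claims follow from (4) and the boundedness of $f$, on letting $\theta\to0$ and $K\uparrow\Omega$. ■

### 6.2 Proof of Lemma 12

Let $N$ be the inward normal of $\partial A$, and let $\varepsilon'>0$. By Lemmas 2 and 10, the range of $\rho$ can be divided into finitely many intervals, on each of which a single profile is $\varepsilon'$-optimal. Choose the dividing points among the values that $\rho$ takes only on a $dS$-null subset of $\partial A$. This assigns to each $z\in\partial A$ a profile $p_z$, and $z\mapsto p_z$ is constant near almost every point.

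Set $p_n(z+\sigma tN(z))=p_z(t)$ in a tubular neighbourhood of $\partial A$, and $p_n=s_A$ elsewhere. Let

$$f_n=k_\sigma*(p_n\nu_{\mathbf 1}).$$

These functions are uniformly bounded, and they converge as required by Theorem 8.

The quantity $F(f_n)-V(\mathbf 1)$ is the total mass of the signed measure

$$\pi_n=\big[(1-|f_n|)_+-(1-f_{\mathbf 1})_+\big]P_n+\lambda\big[e(f_n)-e(f_{\mathbf 1})\big]dx,$$

and so equals $\int k_\sigma*\pi_n$. We have $p_n=s_A$ beyond distance $C\sigma$ from $\partial A$. Together with (3), this gives $|k_\sigma*\pi_n|\le Ce^{-ct^2}$ at distance $t\sigma$ from $\partial A$.

For almost every $z\in\partial A$, Theorem 8 shows that the blow-up of $f_n$ at $z$ converges to $x\mapsto g_z(x\cdot N(z))$, where $g_z=\rho_\lambda(z)\,k*p_z$. Hence $(k_\sigma*\pi_n)(z+\sigma tN(z))$ converges to $(k*h_z)(t)$, where $h_z$ is the integrand of $\mathcal E_{\rho(z)}(g_z)$. Here we used $r(1-w)=2\lambda w(1-w)$.

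Dominated convergence in the coordinates $(z,t)$ now gives

$$\frac{F(f_n)-V(\mathbf 1)}\sigma\to\int_{\partial A}\mathcal E_{\rho(z)}(g_z)\,dS\le\operatorname{Per}(A)+\varepsilon'\int_{\partial A}dS.$$

It remains to take $\varepsilon'$ small. ■

## 7. The Case of Vanishing Regularization (Proofs of Lemmas 11 and 12)

Let $\delta=\lambda^{1/3}$, so that $\ell=\sigma\delta$. In this regime the decision function has size $1/\delta$ near the boundary, and the one-class SVM is only a bounded correction there.

### 7.1 Proof of Lemma 11

Let $g=f-f^\sharp$, and for each cell $Q$ let $e_Q=\sigma^{-d}\int_Qe(g)$. Since $\nu_{\mathbf 1}$ is moderate, $f^\sharp$ and $\sigma\nabla f^\sharp$ are bounded. The Sobolev inequality on $Q$ then gives

$$\sigma\sup_Q|\nabla f|\le C(1+\sqrt{e_Q}).\tag{15}$$

Choose $M=M_n\to\infty$ with $M\ell'/\ell\to0$. Call $Q$ *wild* if $e_Q>M^2/\delta^2$, and *tame* otherwise. By (8), $\lambda\sigma^d\sum_Qe_Q\le C\ell$, so there are at most $C\sigma^{1-d}/M^2$ wild cells. In tame cells, $f$ oscillates by $o(1)$ on each small cube.

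Fix a small $\theta>0$. For a tame cell $Q$ meeting $U$, let $b_Q=\int_Q\rho\,(1-\theta-|f|)_+$. We have $\int_Qa\,dP_n=2\lambda\nu_{\mathbf 1}(Q)\le C\lambda\sigma^d$. Hence (4) and (8) give, uniformly in $Q$,

$$\mu(Q)\ge(1-o(1))\,b_Q+\lambda\sigma^de_Q-C\lambda\sigma^d.\tag{16}$$

Suppose that $|f|\le1-2\theta$ somewhere in $Q$. Then (15) gives $b_Q\ge c_\theta\sigma^d(1+\sqrt{e_Q})^{-d}$. Since

$$\inf_{u\ge0}\big\{c_\theta\lambda^{-1}(1+\sqrt u)^{-d}+u\big\}\to\infty,$$

the last term of (16) is negligible compared with the sum of the other two. On all other cells we simply use $\mu(Q)\ge\lambda\sigma^de_Q$. In both cases, a tame cell meeting $U$ satisfies

$$\mu(Q)\ge(1-o(1))\int_Q\big[\rho\,(1-2\theta-|f|)_++\lambda e(g)\big].$$

This remains true for some sequence $\theta_n\to0$. Let $T$ be the union of the tame cells, and let $T'$ be the set of points within $2\sigma$ of a wild cell. Define

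$$D_n=\ell^{-1}\big[\rho\,(1-2\theta_n-|f|)_+1_T+\lambda e(g)\big]+\frac M\sigma1_{T'}.$$

The last term has integral $O(1/M)$, so (i) holds.

For (ii) and (iii), let $z_n\to z$ be zeros of $f$. Let $S_n\subset U$ be segments centred at $z_n$, with directions $\xi_n$ and half-length $L_n\sigma$, where either $L_n=1$ or $L_n\to\infty$. Suppose that $\int_{S_n}D_n$ is bounded. Then $z_n$ is eventually farther than $\sigma$ from all wild cells.

Put $G_n(u)=\delta g(z_n+\sigma u\xi_n)$. The term $\lambda e(g)/\ell$ contributes at least $\int_{-L_n}^{L_n}e_1(G_n)$ to $\int_{S_n}D_n$. A subsequence of $G_n$ therefore converges locally, with all derivatives, to a function $G$. Since $f(z_n)=0$ and $\delta\sigma\nabla f^\sharp\to0$, we have $f(z_n+\ell u\xi_n)\to G'(0)u$ locally uniformly. Fatou's lemma gives

$$\liminf\int_{S_n}D_n\ge\frac{\rho(z)}{|G'(0)|}+\int_{-L}^Le_1(G),\qquad L=\lim L_n.\tag{17}$$

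For $L=1$, the last integral is at least $cG'(0)^2$ by the Sobolev inequality. The right side of (17) is then bounded below by a positive constant, and (ii) follows by contradiction.

For $L=\infty$, the Cauchy–Schwarz inequality in Fourier variables gives $\int e_1(G)\ge\sqrt{2\pi}\,G'(0)^2$. The right side of (17) is then at least $\tau_0(\rho(z))$. This proves (iii), whose hypothesis provides zeros in a fixed compact part of the interior of $S$.

For (iv), let $\bar f$ be $f$ clipped to $[-1,1]$. By (9),

$$\frac1n\sum_i|y_i-\bar f(X_i)|\le V(y)\le C\lambda+C\ell\to0.$$

The wild cells have total volume $o(1)$, and (5) applies on the tame ones. Hence $\int(1-|\bar f|)\,dP\to0$, and for bounded continuous $h$,

$$\frac1n\sum_iy_ih(X_i)=\int h\bar f\,dP+o(1)=\int hs_n\,dP+o(1).$$

■

### 7.2 Proof of Lemma 12

Fix $h>0$ and a continuous function $b>0$ on $\partial A$. Let

$$c_h=\frac1{2hk(h)},\qquad\gamma_h(t)=c_h\big[k(t-h)-k(t+h)\big].$$

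The function $\gamma_h$ vanishes only at 0, and $\gamma_h'(0)=1$. Its squared norm is $\|\gamma_h\|^2_{\mathcal H_1}=2c_h^2(k(0)-k(2h))$, which tends to $\sqrt{2\pi}$ as $h\to0$.

Let $N$ be the inward normal. Let $\pi_\pm$ be the images of the measure $\sigma b\,dS$ on $\partial A$ under $z\mapsto z\pm h\sigma N(z)$. These measures are moderate. Define

$$g=\frac{c_h}\delta\,k_\sigma*(\pi_+-\pi_-),\qquad f=k_\sigma*(s_A\nu_{\mathbf 1})+g.$$

Since $\partial A$ is smooth, both $\delta g$ and $\delta f$, evaluated at $z+\sigma tN(z)$, converge to $b(z)\gamma_h(t)$. The convergence is uniform in $z$ and locally $C^1$ in $t$.

*The norm.* By the reproducing property,

$$\lambda\|g\|^2_{\mathcal H_\sigma}=\ell\Big(\|\gamma_h\|^2_{\mathcal H_1}\int_{\partial A}b^2\,dS+o(1)\Big).$$

The cross term is $2\lambda\int gs_A\,d\nu_{\mathbf 1}=O(\lambda\sigma/\delta)=o(\ell)$. Also $\|k_\sigma*(s_A\nu_{\mathbf 1})\|_{\mathcal H_\sigma}\le\|f_{\mathbf 1}\|_{\mathcal H_\sigma}$, because the kernel is positive.

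*The loss away from the boundary.* Let $x\in A$ be at distance $t\sigma$ from $\partial A$, with $t\ge1+h$. Then

$$f(x)-f_{\mathbf 1}(x)=\frac{c_h}\delta k_\sigma*\pi_+(x)-\frac{c_h}\delta k_\sigma*\pi_-(x)-2k_\sigma*(1_{A^c}\nu_{\mathbf 1})(x).$$

The last two terms involve moderate measures supported outside $A$, so they are $O(\delta^{-1}t^de^{-t^2/2})$. The part of $\partial A$ within $\sigma/t$ of a point nearest to $x$ contributes at least $c\delta^{-1}t^{1-d}e^{-(t-h)^2/2}$ to the first term.

Hence $f(x)\ge f_{\mathbf 1}(x)>0$ once $t$ exceeds a constant $t_1$. The argument in $A^c$ is symmetric. Beyond distance $t_1\sigma$ from $\partial A$, we thus have $\operatorname{sign}f=s_A$ and $(1-|f|)_+\le(1-f_{\mathbf 1})_+$.

*The loss near the boundary.* In the band $|t|\le t_1+1$, the function $f$ is $C/\ell$-Lipschitz. There, the set $\{|f|\le2\}$ meets each normal in a single interval, located at $t=o(1)$, on which $f$ has slope $(b(z)+o(1))/\ell$. This set has volume $O(\ell)$. By (5) and dominated convergence, the integral of $(1-|f|)_+$ over the band with respect to $P_n$ is $\ell\,(\int_{\partial A}\rho/b\,dS+o(1))$.

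Altogether,

$$\limsup\frac{F(f)-V(\mathbf 1)}\ell\le\int_{\partial A}\Big[\frac\rho b+\|\gamma_h\|^2_{\mathcal H_1}b^2\Big]dS.$$

Take $h$ small, and let $b$ approximate the pointwise optimizer in the definition of $\tau_0$, increased by a small constant. The right side is then at most $\operatorname{Per}(A)+\varepsilon$. ■

**Remark 14** For $r>0$, we have $\lambda^{-1/3}\tau_\lambda(r)\to\tau_0(r)$ as $\lambda\to0$. Indeed, the odd function $g(t)=k*\operatorname{sign}(t)+\delta^{-1}bte^{-t^2/2}$ is at least 1 for $t\ge\delta/b$, and $\mathcal E_r(g)=\delta(r/b+\sqrt{2\pi}b^2+o(1))$. Conversely, translate a near-optimal competitor $g$ so that $g(0)=0$. By (10), the argument leading to (17) applies to $\delta g$ with $L=\infty$.

## 8. Limits of the Two Algorithms (Proofs of Theorems 4 and 5)

Call $A$ *strictly admissible* if $2P(A)-1$ lies in the interior of $I$. Any admissible set can be made strictly admissible by adding or removing an arbitrarily small ball. Since $d\ge2$, this increases $\operatorname{Per}$ arbitrarily little. For admissible $A$, the regular sets in (12) can therefore be chosen strictly admissible.

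**Proof of Theorem 4** Labelings converging to a strictly admissible set are eventually admissible. By the third statement of Theorem 3, $\limsup E_n(\hat y^n)$ is at most the infimum of $\operatorname{Per}$ over admissible sets. This infimum is finite, since some half-space is admissible. The first statement provides limit points, which are admissible. The second shows that they attain the infimum, and that the optimal values converge to it. ■

**Proof of Theorem 5** If $\kappa=0$, changing $m$ labels changes $V$ by $O(m/n)=o(\sigma)$, because the functions $f_y$ are uniformly bounded. The previous proof then applies. Assume from now on that $\kappa>0$, so that $m\ge cn\sigma$.

*Upper bound.* Let $A$ be regular and strictly admissible, and take $f_n$ from Lemma 12. Set $y_i=Y_i$ for $i\le m$ and $y_i=\operatorname{sign}f_n(X_i)$ otherwise. This labeling is eventually admissible. The empirical law of the labeled pairs converges weakly almost surely, so (7) gives

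$$V(\hat y^n)-V(\mathbf 1)\le\sigma\big(\operatorname{Per}(A)+\varepsilon+o(1)\big)+\frac{2m}n\big(R_\lambda(A)+o(1)\big).\tag{18}$$

In particular, the measure (8) for $f=f_{\hat y^n}$ has mass $O(m/n)$.

*Lower bound.* Let $K\subset\Omega$ be a finite union of closed cubes, and let $0<\theta<\min_K\rho_\lambda$. Let $S^\pm$ be the union of the cells contained in $K$ on which $|f\mp\rho_\lambda|<\theta$. By Lemma 13, only $O(m/(n\sigma^d))$ cells in $K$ belong to neither set, and their total volume tends to zero.

The sets $S^+$ and $S^-$ do not touch. Each therefore has $O(m/(n\sigma^d))$ boundary faces, including the $O(\sigma^{1-d})$ faces near $\partial K$. A finite union of cells is determined by its boundary faces. For any fixed implied constant, the number of possible sets is thus at most

$$\exp\big(Cm\log n/(n\sigma^d)\big)=e^{o(m)}.$$

Apply Hoeffding's inequality, a union bound and the Borel–Cantelli lemma. Almost surely, the averages over $i\le m$ of $\rho_\lambda(X_i)1\{X_i\in S,\,Y_i=\pm1\}$ converge to their expectations, uniformly over all such sets $S$.

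On $S^\pm$ we have $\Delta(\mp1,f)\ge2(\rho_\lambda-\theta)$. Consequently

$$\frac1m\sum_{i\le m}\Delta(Y_i,f(X_i))\ge2R_\lambda(\{f\ge0\})-2\theta-2P(K^c)-o(1).$$

Let $\theta\to0$ and $K\uparrow\Omega$ along fixed sequences. By (7),

$$V(\hat y^n)-V(\mathbf 1)\ge F(f)-V(\mathbf 1)+\frac{2m}n\big(R_\lambda(\{f\ge0\})-o(1)\big).\tag{19}$$

*Conclusion for $\kappa<\infty$.* The sequence $E_n(\hat y^n)$ is bounded, so Theorem 3 provides limit points $A$, which are admissible. Along a subsequence converging to $A$, (11) and (19) give

$$\liminf E_n(\hat y^n)\ge\operatorname{Per}(A)+2\kappa R_\lambda(A).$$

By (12) and (18), $\limsup E_n(\hat y^n)$ is at most the infimum of this functional over admissible sets. This proves the first statement.

*Conclusion for $\kappa=\infty$.* Divide (18) and (19) by $2m/n$, and use $F(f)\ge V(\mathbf 1)$. The set $A^*=\{\eta\ge1/2\}$ can be approximated in $P$-measure by regular, strictly admissible sets. Hence

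$$\int_{\{f\ge0\}\triangle A^*}\rho_\lambda\,|2\eta-1|\,dP=R_\lambda(\{f\ge0\})-R_\lambda(A^*)\to0.$$

Since $\rho_\lambda>0$ $P$-almost everywhere, the same integral without the factor $\rho_\lambda$ also tends to zero. That integral is $R(f)-R^*$.

Finally, let $I=[-1,1]$ and $\kappa<\infty$. Choose a set $B$ with $\operatorname{Per}(B)>2\kappa$, for instance a union of many small balls, and take $\eta=1_B$. The empty set has a smaller value of $\operatorname{Per}+2\kappa R_\lambda$ than $B$. Every limit point $A$ therefore satisfies $P(A\triangle B)>0$, and $R(f_{\hat y^n})$ does not converge to $R^*=0$. ■
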